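\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb, mathtools, enumitem, hyperref}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{When the Fair Coin Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How large can the order of a Chebyshev bound for a binomial proportion be before
$p=\frac12$ ceases to be the worst case? Jennings-Shaffer, Skinner and Waymire
showed that $p=\frac12$ maximizes the $2m$-th central moment of the binomial
distribution once the number $n$ of trials is large enough. They asked for the
exact threshold, and for the maximizer beyond it. We prove that $\frac12$ is the
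maximizer if and only if $45n\ge(2m-1)(10m-1)$, with exactly two exceptions,
$(m,n)=(23,229)$ and $(28,341)$, where it is not. For all $m$ and $n$ the moment
has only real zeros as a polynomial in $p(1-p)$, so beyond the threshold there is
a single symmetric pair of maximizers. We give an asymptotic formula for this
pair that is uniform over the whole range beyond the threshold.
\end{abstract}
\maketitle

\section{Introduction}

A Chebyshev sample size for an unknown proportion has to be computed at the least
favorable value of that proportion. Is this value always $\frac12$? Let
$X_1,\dots,X_n$ be independent Bernoulli variables with mean $p$, and put $q=1-p$
and $S_n(p)=\sum_{j=1}^n(X_j-p)$. The Chebyshev bound of order $2m$ is governed by
$\max_p\E S_n^{2m}(p)$. Prompted by a fourth moment calculation of Bhattacharya,
Jennings-Shaffer, Skinner and Waymire (2017) showed that for fixed $m$ the maximum
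is at $p=\frac12$ for all sufficiently large $n$, and they evaluated
$\E S_n^{2m}(\frac12)$. Their theorem does not say how large $n$ must be. Writing
$m_n$ for the largest integer such that $\frac12$ is the maximizer for every
$m\le m_n$, they reported computations pointing to a growth exponent slightly below
$\frac12$. They posed two problems: find an exact formula for $m_n$, and find the
maximizer when $m>m_n$.

Much is known about the size of these moments. Explicit bounds arise in the theory
of Bernstein polynomials, see (Adell et al., 2015) and (Molteni, 2022). In
(Skorski, 2020) the even moments are written as polynomials in $pq$, and their
$2m$-th roots are estimated up to constant factors. Such estimates do not locate
the maximum, and we know of no earlier result giving even the order of growth of
$m_n$.

Part $(a)$ of the following theorem describes the shape of the moment for all $m$
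and $n$. Part $(b)$ solves the first problem. The second is answered by the exact
equation in $(a)$ and the asymptotic solution of that equation in $(c)$.

\begin{theorem}\label{main}
\begin{enumerate}[label=$(\alph*)$]
\item For all $m,n\ge1$, the moment $\E S_n^{2m}(p)$ has only real zeros as a
polynomial in $pq$. There is an $x_{n,m}\in[0,1)$ such that the moment increases
strictly for $0\le p\le\frac12(1-x_{n,m})$ and decreases strictly from there to
$p=\frac12$. Thus
\[
{\rm argmax}_{0\le p\le1}\E S_n^{2m}(p)=\tfrac12(1\pm x_{n,m}).
\]
If $x_{n,m}>0$, the smaller maximizer is the only root in $(0,\frac12)$ of
\[
\E S_n^{2m+1}(p)=2mnpq\,\E S_n^{2m-1}(p).
\]
\item For all $m,n\ge1$, the maximizer is $\frac12$ if and only if
\[
45n\ge(2m-1)(10m-1)\quad\text{and}\quad(m,n)\notin\{(23,229),(28,341)\}.
\]
Consequently $m_{229}=22$, $m_{341}=27$, and for every other $n\ge1$,
\[
m_n=\left\lfloor\frac{3+\sqrt{225n+4}}{10}\right\rfloor .
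\]
\item As $m\to\infty$, uniformly over all $n$ with $m_n<m$,
\[
x_{n,m}\sim L(r)\mu(\beta)\quad\text{and}\quad 1-x_{n,m}\sim1-L(r)\mu(\beta),
\qquad \beta=\frac{20m^2-12m+\frac{26}{35}}{45n}.
\]
\end{enumerate}
Here $L(r)=\coth r-1/r$, the number $r$ is the positive root of
$r^2(1-L(r)^2)=2m/n$, and $\mu(\beta)$ is the positive root of
$\mu=\tanh(\beta\mu)$.
\end{theorem}

The root $r$ exists and is unique because
$r^2(1-L(r)^2)=2r\coth r-1-(r/\sinh r)^2$ increases from $0$ to $\infty$. For
$m>28$, part $(b)$ says that $m_n<m$ exactly when $\beta>1$, which is when
$\mu(\beta)$ exists. The function $\mu$ is the spontaneous magnetization of the
Curie--Weiss model, see (Ellis, 1985). Particular cases of $(c)$ are
\[
x_{n,m}\sim\sqrt{\frac{3(\beta-1)}{2m}}\ \ (\beta\downarrow1),\qquad
x_{n,m}\sim\frac13\sqrt{\frac{2m}{n}}\ \ (\sqrt n\ll m\ll n),\qquad
1-x_{n,m}\sim\frac nm\ \ (m\gg n).
\]

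The proof begins with the real zeros, which reduce the global question to the sign
of a second derivative at $p=\frac12$. That sign is then found from a recurrence
with a small, explicitly bounded remainder. All of the arithmetic can be checked by
hand. We first look at the smallest cases.

\medskip

\noindent{\bf Examples (small $m$):} By part $(b)$, the least $n$ for which
$\frac12$ is the maximizer is
\[
1,\ 2,\ 4,\ 7,\ 10,\ 15,\ 20,\ 27,\ 34,\ 42\qquad\text{for } m=1,2,\dots,10.
\]
For $m=2$ this can be read from $\E S_n^4(p)=npq(1+(3n-6)pq)$. The one failure,
$n=1$, is the counterexample of (Jennings-Shaffer et al., 2017). Its maximizers
solve $pq=\frac16$, so they are $\frac12\pm\frac{\sqrt3}{6}$ rather than the values
$\frac12\pm\frac{\sqrt2}{4}$ printed there. For $m=3$ the second derivative at
$\frac12$ is a negative multiple of $45n^2-190n+136$, so it is positive precisely
for $n=1,2,3$.

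\section{Proofs and Remarks}

Put $x=1-2p$ and $F_k(x)=\E(2S_n(p))^k$. Then
\[
\sum_{k\ge0}F_k(x)\frac{s^k}{k!}=\phi_x(s)^n,\qquad
\phi_x(s)=e^{xs}(\cosh s-x\sinh s).
\]
The identity $\partial_s\phi_x=(1-x^2)(s\phi_x-\partial_x\phi_x)$ gives the
classical recurrence of (Romanovsky, 1923) in the form
\begin{equation}\label{rom}
F_{k+1}=(1-x^2)(nkF_{k-1}-F_k').
\end{equation}

We use the following facts about the Laguerre--P\'olya class, which consists of the
locally uniform limits of real polynomials with only real zeros; see (Levin, 1980;
Ch.~VIII). It contains $e^{bs}$ and $\cos(a+bs)$ for real $a,b$, and it is closed
under products and differentiation. A member $U$ with $U(0)\ne0$ has the form
$U(0)e^{-as^2+bs}\prod_j(1-s/s_j)e^{s/s_j}$, with $a\ge0$ and $b,s_j$ real. So if
$U$ has at least one zero, Laguerre's inequality holds strictly:
\begin{equation}\label{lag}
U(0)U''(0)-U'(0)^2=-U(0)^2\Big(2a+\sum_js_j^{-2}\Big)<0.
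\end{equation}
Proving interlacing of zeros from a recurrence is a standard method, see (Liu and
Wang, 2007). In the first lemma the recurrence has the required signs on only part
of the real line, and \eqref{lag} covers the rest.

\begin{lemma}\label{zeros}
For all $m,n\ge1$ there are real numbers $\lambda_1,\dots,\lambda_{m-1}>-1$ and
$\lambda_m=-1$ such that
$F_{2m}(x)=F_{2m}(0)\prod_{j=1}^m(1+\lambda_jx^2)$.
\end{lemma}

\begin{proof}
For $|x|<1$ let $\gamma=x/\sqrt{1-x^2}$, and write
$F_k(x)=(1-x^2)^{k/2}P_k(\gamma)$. Then $P_0=1$, $P_1=0$, and \eqref{rom} becomes
\[
P_{k+1}=nkP_{k-1}+k\gamma P_k-(1+\gamma^2)P_k'.
\]
So for $k\ge2$, $P_k$ is a polynomial of degree $k-2$, with the parity of $k$ and
leading coefficient $2^{k-2}n$. The same holds for the real polynomials
$Q_k(\zeta)=\ii^{2-k}P_k(\ii\zeta)$, which satisfy
\begin{equation}\label{Qrec}
Q_{k+1}=k\zeta Q_k-nkQ_{k-1}-(\zeta^2-1)Q_k'.
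\end{equation}
We show by induction on $k\ge3$ that $Q_k$ has $k-2$ simple real zeros, and that
$Q_{k-1}Q_k'>0$ at each of them. For $k=3$ this holds since $Q_2=n$ and
$Q_3=2n\zeta$. Assume it for $k$, and let $\zeta$ be a zero of $Q_k$. We claim that
\begin{equation}\label{sign}
Q_{k+1}(\zeta)Q_k'(\zeta)<0.
\end{equation}
If $|\zeta|\ge1$, this is immediate from \eqref{Qrec}. Otherwise write
$\zeta=\sin\theta$ with $|\theta|<\pi/2$. With $\nu^2=1+\gamma^2$ we have
\[
\sum_{l\ge0}P_l(\gamma)\frac{s^l}{l!}
=e^{n\gamma s}\Big(\cosh\nu s-\gamma\,\frac{\sinh\nu s}{\nu}\Big)^n .
\]
The Taylor coefficients on both sides are polynomials in $\gamma$, so we may put
$\gamma=\ii\sin\theta$. Replacing $s$ by $-\ii s$ then gives
\[
Q_l(\zeta)=-H^{(l)}(0),\qquad
H(s)=e^{ns\sin\theta}\left(\frac{\cos(\theta+s\cos\theta)}{\cos\theta}\right)^n .
\]
The function $U=H^{(k-1)}$ is in the Laguerre--P\'olya class, and it has zeros by
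Rolle's theorem. Also $U(0)\neq0$ and $U'(0)=0$. Hence \eqref{lag} gives
$Q_{k-1}(\zeta)Q_{k+1}(\zeta)<0$, and \eqref{sign} follows.

By \eqref{sign}, $Q_{k+1}$ alternates in sign on the zeros of $Q_k$ and is negative
at the largest one. In view of its degree and positive leading coefficient, it has
one simple zero in each of the $k-1$ open intervals into which those zeros cut the
line. This interlacing gives $Q_kQ_{k+1}'>0$ at the zeros of $Q_{k+1}$, and the
induction is complete.

Since $Q_{2m}$ is even with simple zeros, these are
$\pm\zeta_1,\dots,\pm\zeta_{m-1}$ with $\zeta_j>0$. Thus
$P_{2m}(\gamma)=P_{2m}(0)\prod_{j<m}(1+\gamma^2/\zeta_j^2)$. Multiplying by
$(1-x^2)^m$ proves the lemma with $\lambda_j=\zeta_j^{-2}-1$.
\end{proof}

It follows that
\begin{equation}\label{fdef}
f(u)=\log\frac{F_{2m}(\sqrt u)}{F_{2m}(0)}=\sum_{j=1}^m\log(1+\lambda_ju)
\end{equation}
is strictly concave on $[0,1)$. The next two lemmas serve to find the sign of
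$f'(0)$. For $k\ge-1$ and $i\ge0$, with $(-1)!!=1$ and $h=2/n$, let
\[
W_k(w)=\sum_{l\ge0}\frac{(2k+1)!!\;w^l}{2^l\,l!\,(2k+2l+1)!!},\qquad
G_{k,i}=i!\,h^i\,[w^i]\,W_{-1}(w)^{n-1}W_k(w)>0,
\]
where $[w^i]$ extracts a coefficient. Note that $W_{-1}(s^2)=\cosh s$ and
$W_0(s^2)=s^{-1}\sinh s$. In general $W_k(-s^2)$ is a constant multiple of
$s^{-k-1/2}J_{k+1/2}(s)$, and Bessel functions of order greater than $-1$ have only
real zeros (Watson, 1944; \S15.25). As $W_k$ is entire of order $\frac12$, it is
therefore a convergent product of factors $1+aw$ with $a>0$. We abbreviate
\[
g_i=G_{-1,i},\qquad b_i=G_{1,i},\qquad c_i=G_{2,i},\qquad d_i=G_{3,i}.
\]
When the index $i=-1$ occurs in these sequences below, the term has coefficient
zero and is to be omitted.

\begin{lemma}\label{Glem}
The numbers $G_{k,i}$ have the following properties.
\begin{enumerate}[label=$(\alph*)$]
\item $G_{0,i}=g_{i+1}$, and
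$G_{k-1,i}-G_{k,i}=\dfrac{ih}{(2k+1)(2k+3)}\,G_{k+1,i-1}$ for $k\ge0$.
\item $G_{k,i+1}/G_{k,i}$ is nonincreasing in $i$, and $G_{k,i}$ is nonincreasing in
both $i$ and $k$.
\item $d_i/d_{i+1}\ge b_i/b_{i+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing coefficients gives $2W_{-1}'=W_0$ and
$(2k+1)(2k+3)(W_{k-1}-W_k)=wW_{k+1}$, and these yield $(a)$. The first assertion of
$(b)$ is the limiting form of Newton's inequalities for the partial products of
$W_{-1}^{n-1}W_k$. Monotonicity in $i$ follows because
$G_{k,1}/G_{k,0}=\frac1n\big(n-1+\frac1{2k+3}\big)\le1$. Monotonicity in $k$ follows
from $(a)$.

Part $(c)$ is an instance of the composition formula of (Karlin, 1968). Let $a_l$,
$\alpha_l$ and $\alpha_l'$ be the coefficients of $W_{-1}^{n-1}$, $W_1$ and $W_3$,
with $a_l=0$ for $l<0$. Then $d_ib_{i+1}-d_{i+1}b_i$ is a positive multiple of
\[
\sum_{0\le k<l}(\alpha_k'\alpha_l-\alpha_l'\alpha_k)
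(a_{i-k}a_{i+1-l}-a_{i+1-k}a_{i-l}).
\]
The first factor is positive because $\alpha_l'/\alpha_l=35/((2l+5)(2l+7))$
decreases. The second is nonnegative because $(a_l)$ has no internal zeros and is
log-concave, again by Newton's inequalities.
\end{proof}

Now put $N=45n$ and $y_1=0$, and for $j\ge2$ define
\[
t_j=\frac N6\Big(1-\frac{b_{j-1}}{b_{j-2}}\Big),\qquad
y_j=(j-1)\Big(\frac{b_{j-2}}{b_{j-1}}-1\Big),\qquad
\Delta_j=N-(4j+2)t_j .
\]
Also let $z_j=\frac32-y_j$ for $j\ge1$. For $j\ge2$ we have $N-6t_j>0$ and
\begin{equation}\label{yz}
y_j=\frac{6(j-1)t_j}{N-6t_j},\qquad z_j=\frac32\cdot\frac{\Delta_j}{N-6t_j}.
\end{equation}
By Lemma \ref{Glem}$(b)$, both $t_j$ and $y_j/(j-1)$ are nonnegative and
nondecreasing. In particular $z_j$ is nonincreasing.

\begin{lemma}\label{reclem}
With this notation the following statements are true.
\begin{enumerate}[label=$(\alph*)$]
\item $f'(0)=-\dfrac{2m}{3}\,\dfrac{b_{m-1}}{g_m}\,z_m$.
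\item $6=t_2\le t_j\le5j-4$ for $j\ge2$.
\item $t_j=5j-4-y_{j-1}-\kappa_j$, where $\kappa_2=0$ and, for $j\ge3$,
\begin{gather*}
\kappa_j=\frac{18(j-2+y_{j-1})}{7N}K_j,\\
2-y_{j-2}-\frac{12(j-3+y_{j-2})}{N}\le K_j\le\max(2-y_{j-2},0).
\end{gather*}
\item If $j\ge3$ and $z_{j-1}\ge0$, then
\begin{align*}
\kappa_j&\ge\frac{18(j-2)}{7N}\Big(\frac12+z_{j-2}-\frac{12j-18}{N}\Big)\ge0,\\
\kappa_j&\le\frac{9(2j-1)}{7N}\Big(\frac12+z_{j-2}\Big)
\le\frac{18(2j-1)}{7N}\le\frac3{14}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
With $C(s)=\cosh^ns$,
\[
\partial_x^2\phi_x(s)^n\big|_{x=0}=\big(n^2(s-\tanh s)^2-n\tanh^2s\big)C
=C''-2nsC'-nC+n^2s^2C.
\]
We take the coefficient of $s^{2m}$ and use $F_{2j}(0)=(2j-1)!!\,n^jg_j$, followed
by $g_i-g_{i+1}=ihb_{i-1}/3$. This gives
\begin{align*}
f'(0)=\frac{F_{2m}''(0)}{2F_{2m}(0)}
&=\frac{n}{2g_m}\big((2m+1)g_{m+1}-(4m+1)g_m+2mg_{m-1}\big)\\
&=-\frac{m}{3g_m}\big((2m+1)b_{m-1}-(2m-2)b_{m-2}\big),
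\end{align*}
which is $(a)$.

Let $i=j-2$. From $b_i=g_{i+1}-ihc_{i-1}/15$ and $h/15=6/N$ we obtain
\begin{equation}\label{tb}
t_jb_i=\frac N6(b_i-b_{i+1})=5(i+1)b_i+(i+1)c_i-ic_{i-1}.
\end{equation}
Thus $t_2=6$. Since $(i+1)c_i-ic_{i-1}\le c_i\le b_i$, part $(b)$ follows.

For $j\ge3$, substitute $c_l=b_l-lhd_{l-1}/35$ in \eqref{tb}. As $h/35=18/(7N)$ and
$ib_{i-1}/b_i=j-2+y_{j-1}$, this gives the formula in $(c)$ with
\[
K_j=\frac{(i+1)d_{i-1}-(i-1)d_{i-2}}{b_{i-1}}.
\]
For $j=3$ we have $K_3=2$, and both bounds hold. Let $i\ge2$. By Lemma
\ref{Glem}$(c)$, $K_j\le(2-y_{j-2})d_{i-1}/b_{i-1}$, which gives the upper bound
because $d_{i-1}\le b_{i-1}$. For the lower bound write $b_l-d_l=lhv_{l-1}$, where
$v_l=d_l/35+G_{4,l}/63$ is nonincreasing and at most $2b_l/45$. Then
\begin{align*}
(2-y_{j-2}-K_j)b_{i-1}&=(i-1)h\big((i+1)v_{i-2}-(i-2)v_{i-3}\big)
\le3(i-1)hv_{i-2}\\
&\le\frac{12}N(i-1)b_{i-2}=\frac{12}{N}(j-3+y_{j-2})b_{i-1}.
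\end{align*}

Finally, if $z_{j-1}\ge0$, then $0\le y_{j-2}\le y_{j-1}\le\frac32$ and
$N\ge(4j-2)t_{j-1}\ge24j-12$. Inserting these bounds in $(c)$ gives $(d)$.
\end{proof}

We record the last two steps of this recurrence. Put
\[
D=N-20m^2+12m,\qquad \sigma_j=t_j-5j+\tfrac{11}2=z_{j-1}-\kappa_j\quad(j\ge2).
\]
Then $D$ is an integer, and $45n\ge(2m-1)(10m-1)$ means $D\ge1$. For $m\ge3$,
\begin{align}
\Delta_m&=D+11-(4m+2)z_{m-1}+(4m+2)\kappa_m,\label{E1}\\
z_{m-1}&=\frac32\cdot
\frac{D+40m-21-(4m-2)\sigma_{m-1}}{D+20m^2-42m+63-6\sigma_{m-1}}.\label{E2}
\end{align}

\begin{proof}[Proof of Theorem \ref{main}$(a)$]
Since $x^2=1-4pq$, Lemma \ref{zeros} shows that all the zeros in $pq$ are real. The
function $f$ is strictly concave and tends to $-\infty$ at $1$. So it has a unique
maximizer $x_{n,m}^2\in[0,1)$, and it is strictly monotone on either side. If
$x_{n,m}>0$, it is the only zero of $F_{2m}'$ in $(0,1)$, and \eqref{rom} turns
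$F_{2m}'=0$ into the stated equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(b)$]
By concavity, $x_{n,m}=0$ if and only if $f'(0)\le0$. By Lemma \ref{reclem}$(a)$
this means $z_m\ge0$, or equivalently $\Delta_m\ge0$ when $m\ge2$. For $m=1$ we have
$z_1>0$ and $D\ge1$ for all $n$. For $m=2$ both $\Delta_2=N-60\ge0$ and $D\ge1$ mean
$n\ge2$. So let $m\ge3$.

For $m\equiv0,1,\dots,8\pmod 9$ we have $D\equiv0,1,7,0,7,1,0,4,4\pmod9$
respectively, and $D\equiv2m\pmod5$. Hence $D$ is never $2$ or $3$, and $D=1$
forces $m\equiv23$ or $28\pmod{45}$. The two exceptional pairs are exactly those
with $D=1$ and $m<68$. We must therefore show that $\Delta_m\ge0$ if $D\ge4$, or if
$D=1$ and $m\ge68$, and that $\Delta_m<0$ if $D\le0$, or if $D=1$ and
$m\in\{23,28\}$.

\smallskip

\noindent{\it Sufficiency.} Let $D\ge1$. By Lemma \ref{reclem}$(b)$,
\[
\Delta_{m-1}\ge N-(4m-2)(5m-9)=D+34m-18>0,
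\]
so Lemma \ref{reclem}$(d)$ applies for all $3\le j\le m$.

For $m=3,4,5,6$ we have $N\ge180,315,450,675$ respectively, while
$(4m+2)(5m-4)=154,288,462,676$. So $t_m\le5m-4$ gives $\Delta_m\ge0$ unless $(m,N)$
is $(5,450)$ or $(6,675)$. In these two cases $\sigma_{m-1}\ge-\frac3{14}$ gives
$t_{m-1}\ge5m-11$, and then $y_{m-1}>\frac23$ by \eqref{yz}. Therefore
$(4m+2)t_m<(4m+2)(5m-\frac{14}3)<N$.

Now let $m\ge7$. From $t_{m-2}\le5m-14$, $N\ge(2m-1)(10m-1)$ and \eqref{yz},
\begin{equation}\label{zlow}
z_{m-2}\ge\frac32-\frac{6(m-3)(5m-14)}{20m^2-42m+85}\ge\frac{11}{2m-1}.
\end{equation}
The last inequality is equivalent to $4m^2+204m\ge1621$, which holds for $m\ge7$.
Also $\kappa_{m-1}\le18(2m-3)/(7N)\le1/(2m-1)$, so $\sigma_{m-1}\ge10/(2m-1)$. By
\eqref{yz}, the right side of \eqref{E2} is decreasing in $\sigma_{m-1}$. Replace
$\sigma_{m-1}$ by $10/(2m-1)$, which is less than $1$, and use $D\ge1$ in the
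denominator. This gives
\begin{align*}
(4m+2)z_{m-1}&\le\frac{(6m+3)(D+40m-41)}{20m^2-42m+58}\\
&=12+\frac{384m-816+(6m+3)(D-1)}{20m^2-42m+58}
\le12+\frac{96}{5m}+\frac{D-1}{16}.
\end{align*}
By \eqref{E1},
\begin{equation}\label{suff}
\Delta_m\ge\frac{15}{16}(D-1)-\frac{96}{5m}+(4m+2)\kappa_m .
\end{equation}
If $D\ge4$, this is positive, because $\kappa_m\ge0$ and
$\frac{45}{16}>\frac{96}{35}$. If $D=1$ and $m\ge68$, then $N=(2m-1)(10m-1)$, so
\[
\frac{12m-18}N\le\frac{3}{5m},\qquad
\frac{(4m+2)(m-2)}N\ge\frac15\Big(1-\frac1m\Big).
\]
The second of these is equivalent to $2m^2-33m+1\ge0$. Lemma \ref{reclem}$(d)$ and
\eqref{zlow} now give
\[
(4m+2)\kappa_m\ge\frac9{35}\Big(1-\frac1m\Big)\Big(1+\frac{49}{5m}\Big)
\ge\frac{9(m+8)}{35m}\ge\frac{684}{35m}>\frac{96}{5m}.
\]
So again $\Delta_m>0$.

\smallskip

\noindent{\it Necessity.} Suppose that $D\le1$ and $\Delta_m\ge0$. Then $z_j\ge0$
for all $j\le m$. Let $3\le j\le m$. Lemma \ref{reclem}$(d)$ gives $t_j\ge5j-6$.
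Using it again with $N\ge(4j+2)t_j$, and using
$y_{j-1}\le\frac{j-2}{j-1}y_j$, we get
\[
\kappa_j\le\frac{9}{7(5j-6)}\le\frac{3}{2(j-1)}\le z_{j-1}.
\]
As $\sigma_2=\frac32$, we conclude that $\sigma_j\ge0$ for $2\le j\le m$.

For $m\ge4$, the bounds $t_{m-2}\ge5m-\frac{31}2$ and $N\le20m^2-12m+1$ give
\[
z_{m-2}\le\frac32-\frac{(m-3)(30m-93)}{20m^2-42m+94}\le\frac{25}{4m-2}.
\]
The last inequality is equivalent to $10m^2-129m+1037\ge0$, which always holds. The
bound $z_{m-2}\le25/(4m-2)$ is also true for $m=3$, since $z_1=\frac32$. As
$\kappa_{m-1}\ge0$, we have $0\le(4m-2)\sigma_{m-1}\le25$. The numerator in
\eqref{E2} is nonnegative and the denominator is positive, so
\[
z_{m-1}\ge\frac32\cdot\frac{D+40m-46}{20m^2-42m+64}.
\]
Moreover, by Lemma \ref{reclem}$(d)$, $N\ge(4m+2)t_m$ and $t_m\ge5m-\frac{11}2$,
\[
(4m+2)\kappa_m\le\frac{9(2m-1)}{7t_m}\Big(\frac12+\frac{25}{4m-2}\Big)
\le\frac{18(m+12)}{7(10m-11)}.
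\]
Substituting in \eqref{E1} yields
\begin{equation}\label{nec}
0\le\Delta_m\le D-1-\frac{348m-906+(6m+3)D}{20m^2-42m+64}
+\frac{18(m+12)}{7(10m-11)}.
\end{equation}
The right side increases with $D$, and it is negative at $D=0$. Indeed, for $m\ge6$
the first fraction is then positive and the second is below $1$. For $m=3,4,5$ the
first exceeds $1.1$ and the second is below $2.1$. So $D\le0$ is impossible.

For $D=1$ and $m=23,28$ the first fraction is $\frac{7239}{9678}$ and
$\frac{9009}{14568}$ respectively, both above $\frac12$. The second is
$\frac{630}{1533}$ and $\frac{720}{1883}$, both below $\frac12$. This too
contradicts \eqref{nec}.

The criterion is proved, and solving $20m^2-12m+1\le45n$ for $m$ gives the formula
for $m_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(c)$]
Put $\Lambda=2m/n$. It suffices to treat sequences of pairs with $m\to\infty$ and
$D\le0$ along which $\Lambda\to\Lambda_0\in[0,\infty]$ and
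$\beta\to\beta_0\in[1,\infty]$.

We use the saddle point method for large powers, see (Flajolet and Sedgewick, 2009;
Ch.~VIII). For $0\le x<1$ the Taylor coefficients $2^k(pq^k+q(-p)^k)/k!$ of $\phi_x$
are nonnegative. For $\rho>0$, let $T_{x,\rho}$ be a sum of $n$ independent integer
variables with probability generating function
$w\mapsto\phi_x(\rho w)/\phi_x(\rho)$. Then
\begin{equation}\label{tilt}
F_{2m}(x)=\frac{(2m)!\,\phi_x(\rho)^n}{\rho^{2m}}P(T_{x,\rho}=2m),\qquad
\E T_{x,\rho}=\frac{n\rho(1-x^2)\tanh\rho}{1-x\tanh\rho}.
\end{equation}

\smallskip

\noindent{\it Case 1: $\Lambda_0=\infty$.} Let $p\le\frac12$ and let $Y$ be the
number of failures, so that $S_n(p)/n=1-p-Y/n\ge-\frac12$. Then
$(S_n(p)/n)^{2m}\le e^{-2mp-\Lambda Y}+2^{-2m}$. Using the event $Y=0$ for a lower
bound, we get
\[
p(1-p)^\Lambda\le\big(\E(S_n(p)/n)^{2m}\big)^{1/n}
\le e^{-\Lambda p}(p+e^{-\Lambda})+2^{-\Lambda}.
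\]
Comparing the maximizer $p^*\le\frac12$ with $p=1/\Lambda$ shows that
$\Lambda p^*e^{-\Lambda p^*}\ge e^{-1}-o(1)$. Hence $\Lambda p^*\to1$, that is,
$1-x_{n,m}\sim n/m$. On the other hand $1-L(r)\sim1/r\sim n/m$, and
$1-\mu(\beta)=O(e^{-\beta})=o(n/m)$. Both assertions follow.

\smallskip

\noindent{\it Case 2: $0<\Lambda_0<\infty$.} Here $\mu(\beta)\to1$, and $r$ has a
finite positive limit. Let $x_0=L(r)$. Since $1-x_0\tanh r=r^{-1}\tanh r$, we have
$\E T_{x_0,r}=nr^2(1-x_0^2)=2m$, and
\[
\phi_x(r)=\phi_{x_0}(r)\,e^\tau(1-\tau),\qquad\tau=r(x-x_0).
\]
The summands of $T_{x_0,r}$ have uniformly bounded exponential moments, and their
masses at $2$ and $3$ are bounded away from zero. The Fourier proof of the local
limit theorem is uniform under these conditions, and gives
$P(T_{x_0,r}=2m)\ge c/\sqrt n$ for some $c>0$. So
$F_{2m}(x_{n,m})\ge F_{2m}(x_0)$ and \eqref{tilt} imply
$(e^\tau(1-\tau))^n\ge c/\sqrt n$ at $x=x_{n,m}$. The function $e^\tau(1-\tau)$
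increases to the value $1$ at $\tau=0$ and then decreases. Thus $\tau\to0$ and
$x_{n,m}-L(r)\to0$, which gives both assertions.

\smallskip

\noindent{\it Case 3: $\Lambda_0=0$.} Let $\delta=\sqrt\Lambda$. Then
$L(r)\sim\delta/3\to0$ and $n\delta^4/9\sim\beta$, and only the first assertion
needs proof. Fix $\xi\ge0$ and put $x=\xi\delta/3$. We first show that
\begin{equation}\label{cw}
f(x^2)=-\tfrac12\beta\xi^2+\log\cosh(\beta\xi)+o(\beta).
\end{equation}
For complex $|s|\le2\delta$,
\begin{equation}\label{ell}
\ell_x(s):=\log\phi_x(s)=\log\cosh s+\frac{xs^3}3-\frac{x^2s^2}2+O(\delta^6)
=\frac{s^2}2+O(\delta^4).
\end{equation}
The mean in \eqref{tilt} increases with $\rho$, and it equals $2m$ at a point
$\rho_x\sim\delta$. At this point $n\ell_x(\rho)-2m\log\rho$ attains its minimum,
which we call $A(x)$. Hence $A(x)-A(0)$ lies between the values of
$n(\ell_x-\ell_0)$ at $\rho_x$ and at $\rho_0$. By \eqref{ell},
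\begin{equation}\label{A}
A(x)-A(0)=\beta\big(\xi-\tfrac12\xi^2\big)+o(\beta).
\end{equation}
Write $\rho=\rho_x$, and let
\[
\chi_\pm(\theta)=n\ell_x(\pm\rho e^{\ii\theta})-n\ell_x(\pm\rho)-2m\ii\theta,\qquad
V_\pm=\sqrt m\int_{-\pi/2}^{\pi/2}e^{\chi_\pm(\theta)}\,d\theta .
\]
Fourier inversion gives
\[
2\pi\sqrt m\,P(T_{x,\rho}=2m)=V_++e^{n\ell_x(-\rho)-n\ell_x(\rho)}V_-
=V_++e^{-2\beta\xi+o(\beta)}V_- .
\]
By the choice of $\rho$, $\chi_+'(0)=0$. By \eqref{ell} and Cauchy's estimates, the
purely imaginary number $\chi_-'(0)$ is $O(\beta)$, and
$\chi_\pm''(\theta)=-4m(e^{2\ii\theta}+o(1))$ uniformly in $\theta$. Therefore,
eventually,
\[
{\rm Re}\,\chi_\pm(\theta)=-2m\sin^2\theta+o(m\theta^2)\le-\tfrac12m\theta^2,
\qquad|\theta|\le\pi/2.
\]
It follows that $V_-$ is bounded. After rescaling $\theta$ by $\sqrt m$, dominated
convergence gives $V_+\to\sqrt{\pi/2}$, and also $V_-\to\sqrt{\pi/2}$ if
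$\beta_0<\infty$. For $x=0$ the two terms of the inversion formula are equal. So
for $\xi>0$, whether or not $\beta_0$ is finite,
\[
\frac{P(T_{x,\rho_x}=2m)}{P(T_{0,\rho_0}=2m)}=\frac{1+e^{-2\beta\xi}}2+o(1).
\]
Together with \eqref{tilt} and \eqref{A}, this proves \eqref{cw}.

Thus $\beta^{-1}f(\xi^2\delta^2/9)$ converges pointwise to
$-\frac12\xi^2+\beta_0^{-1}\log\cosh(\beta_0\xi)$, read as $\xi-\frac12\xi^2$ when
$\beta_0=\infty$. The limit has its unique maximum on $[0,\infty)$ at
$\mu(\beta_0)$, where $\mu(1)=0$ and $\mu(\infty)=1$. By part $(a)$ the approximating
functions are unimodal, so their maximizers converge:
\[
3x_{n,m}/\delta\to\mu(\beta_0).
\]
This finishes the proof when $\beta_0>1$.

Finally let $\beta_0=1$. Then $N\sim20m^2$, $D=o(m^2)$ and $\delta^2/9\sim1/(2m)$.
For $j=m-O(1)$, Lemma \ref{reclem}$(b)$ and \eqref{yz} show that $y_j$ is bounded.
Lemma \ref{reclem}$(c)$ then gives, in turn,
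\[
t_j\sim5m,\qquad y_j\to\tfrac32,\qquad K_j\to\tfrac12,\qquad
(4j+2)\kappa_j\to\tfrac9{35},\qquad\sigma_j\to0.
\]
By \eqref{E2}, $(4m+2)z_{m-1}=12+o(1+|D|)$. Since $D\le0$, \eqref{E1} yields
\[
\Delta_m\sim D-\tfrac{26}{35}=-N(\beta-1).
\]
By Lemma \ref{Glem}, $1\le g_m/b_{m-1}\le1+6(m-1+y_m)/N\to1$. So Lemma
\ref{reclem}$(a)$ and \eqref{yz} give $f'(0)\sim m(\beta-1)$.

Let $\Phi(v)=f(\delta^2v/9)$, so that $\Phi'(0)\sim\frac12(\beta-1)$. Since
$\lambda_j\ge-1$, we have $\sum_j|\lambda_j|\le f'(0)+2m=O(m)$. By \eqref{fdef}, the
functions $\Phi$ are therefore analytic and uniformly bounded on a fixed disc about
$0$. By \eqref{cw} and Vitali's theorem, they converge there locally uniformly, with
all derivatives, to
\[
-\frac v2+\log\cosh\sqrt v=-\frac{v^2}{12}+O(v^3).
\]
Now $v^*=9x_{n,m}^2/\delta^2$ tends to $0$, and $\Phi'(v^*)=0$. The mean value
theorem gives $v^*\sim6\Phi'(0)\sim3(\beta-1)\sim\mu(\beta)^2$, as required.
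\end{proof}

\begin{remark}
The exceptions in part $(b)$ have an arithmetic origin. Along the parabola
$45n=(2m-1)(10m-1)$, the expansion of \eqref{E1} just used shows that $\Delta_m$
tends to the small positive limit $\frac9{35}$. The parabola contains lattice points
only for $m=23,28,68,73,\dots$. At the first two of these, the terms of order $1/m$
in \eqref{nec} still make $\Delta_m$ negative. From the third on, \eqref{suff} shows
that it is positive.
\end{remark}

For statistical estimation the theorem applies to arbitrary bounded observations.

\begin{corollary}
Let $Y_1,\dots,Y_n$ be independent with values in $[0,1]$, and let
$S=\sum_j(Y_j-\E Y_j)$. The inequality $\E S^{2m}\le\E S_n^{2m}(\frac12)$ holds for
all such variables if and only if $m\le m_n$, with $m_n$ as in Theorem
\ref{main}$(b)$. In particular, for $\epsilon>0$,
\[
P(|S|>n\epsilon)\le\min_{1\le m\le m_n}\;
2^{-n}\sum_{k=0}^n\binom nk\Big(\frac{2k-n}{2n\epsilon}\Big)^{2m}.
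\]
\end{corollary}

\begin{proof}
By convexity, replacing each $Y_j$ by a Bernoulli variable with the same mean does
not decrease $\E S^{2m}$. Among sums of $n$ independent Bernoulli variables with a
given total mean, the binomial maximizes the expectation of every convex function
(Hoeffding, 1956; Theorem 3). The first claim now follows from Theorem
\ref{main}$(b)$, and the second from Chebyshev's inequality.
\end{proof}

Jennings-Shaffer et al.\ (2017) recommend the order $2m\approx4n\epsilon^2$, on the
basis of a limit in which $n\epsilon^2$ stays bounded. Theorem \ref{main}$(b)$ shows
how far the bound of this order can be computed from the fair coin alone. Every
$m\le\frac32\sqrt n$ satisfies $m\le m_n$, since then
$45n\ge20m^2>(2m-1)(10m-1)$. The constant $\frac32$ cannot be increased, because
$m_n=\frac32\sqrt n+O(1)$.

\medskip

\noindent{\bf Range of the Rule of Thumb:} {\it The fair coin is the worst case for
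all even orders up to $4n\epsilon^2$ whenever $n\epsilon^4\le\frac9{16}$. For a
margin of five percentage points this covers every sample size up to $90{,}000$.}

\section{References}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Adell, J.A., Bustamante, J., and Quesada, J.M. (2015), ``Sharp upper and lower bounds
for the moments of Bernstein polynomials'', Appl. Math. Comput. 265, 723--732.

Ellis, R.S. (1985), ``Entropy, Large Deviations, and Statistical Mechanics'',
Springer, NY.

Flajolet, P., and Sedgewick, R. (2009), ``Analytic Combinatorics'', Cambridge
University Press.

Hoeffding, W. (1956), ``On the distribution of the number of successes in independent
trials'', Ann. Math. Statist. 27, 713--721.

Jennings-Shaffer, C., Skinner, D.R., and Waymire, E.C. (2017), ``When fourth moments
are enough'', arXiv:1711.07288.

Karlin, S. (1968), ``Total Positivity'', Vol.~I, Stanford University Press.

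Levin, B.Ja. (1980), ``Distribution of Zeros of Entire Functions'', revised ed.,
American Mathematical Society, Providence.

Liu, L.L., and Wang, Y. (2007), ``A unified approach to polynomial sequences with only
real zeros'', Adv. in Appl. Math. 38, 542--560.

Molteni, G. (2022), ``Explicit bounds for even moments of Bernstein's polynomials'',
J. Approx. Theory 273.

Romanovsky, V. (1923), ``Note on the moments of a binomial $(p+q)^n$ about its mean'',
Biometrika 15, 410--412.

Skorski, M. (2020), ``Handy formulas for binomial moments'', arXiv:2012.06270.

Watson, G.N. (1944), ``A Treatise on the Theory of Bessel Functions'', 2nd ed.,
Cambridge University Press.

\endgroup

\end{document}
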